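# The price of self-triggering in nonlinear networked control with nondegenerate noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider a nonlinear plant in $\mathbb R^n$ that receives open-loop action sequences over a network. The drift and rewards are bounded, the action set is finite, and the Brownian noise is uniformly nondegenerate, with a Lipschitz intensity that does not depend on the action. The cost of a strategy is its discounted loss relative to continuous feedback, plus a price per transmission, from the worst initial state. We first show that a simple rule based on the optimal value function is optimal among self-triggered strategies, up to a constant factor. We then determine how much is lost by not monitoring the state. If some event-triggered strategy has cost $\varepsilon$, the rule has cost $O(\varepsilon\log(1/\varepsilon))$ for $n=1$, $O(\varepsilon\log^3(1/\varepsilon))$ for $n=2$, and $O(\varepsilon^{n/(2n-2)})$ for $n\ge3$. With Lipschitz drift and rewards, the last exponent becomes $3n/(5n-4)$. Examples show that none of these orders can be improved. For periodic transmissions and general bounded rewards, the worst-case order is $\sqrt\varepsilon$ in every dimension.**

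## I. Introduction

A controller that shares a network must decide when to use it. A *clock-triggered* strategy transmits periodically. An *event-triggered* strategy monitors the state and transmits when some condition is met [1], [2]. A *self-triggered* strategy fixes the next transmission instant at the current one, so that nothing needs to be monitored in between [3], [4]. With an exact deterministic model the last two classes coincide, because every event can be predicted. Under disturbances they do not, and a basic design question is how much performance self-triggering must then give up.

Buşoniu, Postoyan, and Daafouz [5] addressed near-optimal networked control for general nonlinear dynamics, finitely many actions, and arbitrary bounded rewards. Their clock- and self-triggered strategies transmit long action sequences that a planner certifies to be near-optimal. Their model is deterministic, and they identify random disturbances as the next step. The sequel [6] treats uncertainties with finitely many outcomes by transmitting feedback trees. Other work on self-triggering under noise establishes stability [7], quadratic performance for linear plants [8], or optimality equations and numerical schemes [9]–[11]. Bit rates, as opposed to transmission counts, are characterized for nonlinear plants in [12]. The classical comparison between clock and event triggering concerns scalar linear plants [1]. To our knowledge, no sharp comparison between the best self- and event-triggered strategies is available for general rewards.

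In this paper, we give this comparison for plants with bounded drift and uniformly nondegenerate Brownian noise. We keep the principle of [5] and transmit the longest sequence whose predicted loss is of the order of the price of one transmission. This rule is within a constant factor of the best self-triggered strategy. Against event triggering, its guarantee depends on the state dimension. It loses at most one logarithmic factor in dimension one, three in dimension two, and a power from dimension three on. We prove matching lower bounds for all self-triggered strategies. The guarantees require no convexity and no regularity of the switching surfaces, and their constants do not depend on the number of actions.

Several ideas come from other fields. Balancing accumulated loss against a fixed price is classical in online algorithms [13]. Our second-moment estimate is that of Khas'minskii [14]. The closest mathematical precedent is the work of Binder and Braverman [15] on the walk-on-spheres method for simulating Brownian exit points. Its worst-case running time is polylogarithmic in the plane and polynomial in higher dimensions, and our examples borrow the idea of using many small obstacles. In [15] the boundary is given. Here the competing strategy may use any path-dependent trigger and any time-varying actions, so our proof does not emulate its trigger.

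The results concern communication rather than computation. The rule uses the optimal value function, and we do not bound the effort needed to find it.

Section II states the control problem and the known estimates that we use. Section III presents the strategy, the main theorems, and the proofs of the upper bounds. Section IV constructs the worst-case examples, and Section V concludes.

## II. Background

### A. Optimal control problem

Consider the plant
$$dX_t=f(X_t,u_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^n,$$
where $W$ is an $n$-dimensional Brownian motion and $u_t\in U$. An *input* is a process that is progressively measurable for the filtration $(\mathcal F_t)$ of $X$. Solutions are understood in the weak sense, through Girsanov's theorem. For a discount rate $\beta>0$, the value of an input is
$$V^u(x)=\mathbb E^u_x\int_0^\infty e^{-\beta t}\rho(X_t,u_t)\,dt,$$
and $V^*=\sup_uV^u$.

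*Assumption 1:* The set $U$ is finite, $f$ and $\rho$ are Borel, and $\rho\in[0,1]$. For some $K\ge1$, we have $|f|\le K$, the square matrix $\sigma$ is $K$-Lipschitz, and $K^{-1}I\le\sigma\sigma^\top\le KI$. An exponent $\alpha\in[0,1]$ is given. If $\alpha>0$, then $f$ and $\rho$ are $\alpha$-Hölder in $x$ with constant $K$. If $\alpha=0$, no continuity is required.

Throughout, $C$ and $c$ are positive constants that depend only on $n,K,\alpha,\beta$ and may change between occurrences.

### B. Known estimates

Let $Q_u=\rho(\cdot,u)+f(\cdot,u)^\top\nabla V^*$. The *gap* of action $u$ is $g_u=\max_vQ_v-Q_u$. It is the rate at which this action loses value, and at each state some action has zero gap.

*Theorem 2:* Under Assumption 1, there are constants $G,\Lambda\ge1$, depending only on $n,K,\alpha,\beta$, with the following properties.

(i) $V^*$ is continuously differentiable, $0\le g_u\le G$, and $|g_u(x)-g_u(y)|\le G|x-y|^\alpha$. For every input,
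$$V^*(x)-V^u(x)=\mathbb E^u_x\int_0^\infty e^{-\beta t}g_{u_t}(X_t)\,dt.\tag{1}$$

(ii) For every input and $0<t\le1$, the state $X_t$ has a density $p_t$ with
$$\Lambda^{-1}t^{-n/2}e^{-\Lambda|y-x|^2/t}\le p_t(y)\le\Lambda t^{-n/2}e^{-|y-x|^2/(\Lambda t)}.\tag{2}$$

(iii) For any inputs $u,u'$ and event $F\in\mathcal F_1$, we have $\mathbb P^u_x(F)^2\le e^{4K^3}\,\mathbb P^{u'}_x(F)$. □

These facts are standard. Part (i) is the verification theorem for $\beta V^*=\frac12\operatorname{tr}(\sigma\sigma^\top D^2V^*)+\max_uQ_u$ [16]. Since $0\le V^*\le1/\beta$, interior estimates [17, Thm. 9.11] bound $V^*$ in $W^{2,p}$ on every unit ball. They allow Borel data to be treated by mollification and the Itô–Krylov formula. For $\alpha>0$, Schauder estimates also bound $D^2V^*$.

For bounded drifts of the form $b(t,X_t)$, part (ii) is [18, Thm. 1.2]. By Gyöngy's theorem [19], any input produces the same one-time marginals as such a drift. Part (iii) follows from Girsanov's theorem and the Cauchy–Schwarz inequality.

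We take $\Lambda$ to be a power of two and set $T=\Lambda^{-2}$. Comparing the two sides of (2) gives, for any inputs $u,u'$ and Borel function $\varphi\ge0$,
$$\mathbb E^{u'}_x\varphi(X_t)\le C\,\mathbb E^u_x\varphi(X_{\Lambda^2t}),\qquad 0\le t\le T.\tag{3}$$

## III. Self-triggering for networked control systems

### A. Setting

An *action sequence* $\boldsymbol u:[0,\infty)\to U$ is a right-continuous step function with finitely many pieces. A *strategy* $\pi$ consists of stopping times $0=t_0<t_1<\cdots$ and $\mathcal F_{t_i}$-measurable sequences $\boldsymbol u^i$. The times tend to infinity and may eventually be infinite. On $[t_i,t_{i+1})$, the actuator applies $\boldsymbol u^i(t-t_i)$.

Every such strategy counts as event-triggered. It is self-triggered if each $t_{i+1}$ is $\mathcal F_{t_i}$-measurable, and clock-triggered if $t_i=ih$ for a fixed $h$. Given a price $\lambda>0$, its cost is
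$$J^\pi=\sup_x\Big\{V^*(x)-V^\pi(x)+\lambda\,\mathbb E^\pi_x\sum_{i\ge0}e^{-\beta t_i}\Big\}.$$
The initial transmission is counted, so $J^\pi\ge\lambda$. Our lower bounds allow a self-triggered strategy to read the whole past trajectory at each transmission. The self-triggered strategies that we construct read only the current state.

### B. Algorithm

For a sequence $\boldsymbol u$ applied in open loop, let $A_h=\int_0^hg_{\boldsymbol u(t)}(X_t)\,dt$. We call $\mathbb E_x^{\boldsymbol u}A_h$ its *predicted loss*. Up to discounting, this is the loss from applying $\boldsymbol u$ for time $h$ and acting optimally afterwards, which is the notion of near-optimality in [5]. Define
$$q_S(x,h)=\inf_{\boldsymbol u}\mathbb E^{\boldsymbol u}_xA_h,\qquad q_E(x,h)=\inf_{\boldsymbol u}\mathbb E^{\boldsymbol u}_x\min\{\lambda,A_h\}.$$
Sequences with rational switching times give the same infima. Hence both functions are Borel, and all choices below can be made measurably. The function $q_S$ is continuous and nondecreasing in $h$, and $q_S(x,h)\le Gh$. Let
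$$\tau(x)=\sup\{h\le1:q_S(x,h)<\lambda\}.$$
Then $q_S(x,\tau(x))\le\lambda$, with equality if $\tau(x)<1$.

**Algorithm 1** SPL: Self-triggering by predicted loss

Input: price $\lambda$

1. Measure the current state $x$.
2. Find a sequence whose predicted loss over time $\tau(x)$ is below $2\lambda$.
3. Transmit it, wait for time $\tau(x)$, and return to step 1.

### C. Guarantees

We first compare SPL with its own class.

*Theorem 3:* Under Assumption 1, $J^{\rm SPL}\le CJ^\pi$ for every $\lambda>0$ and every self-triggered strategy $\pi$. Here $C$ depends only on $K$ and $\beta$. □

Thus, up to a constant factor, it is unnecessary to plan for future transmissions. Next, we compare with event triggering. Define
$$\omega_{n,\alpha}(\varepsilon)=\begin{cases}\varepsilon\log(1/\varepsilon),&n=1,\\[2pt] \varepsilon\log^3(1/\varepsilon),&n=2,\\[2pt] \varepsilon^{\frac{n(2+\alpha)}{n(4+\alpha)-4}},&n\ge3.\end{cases}$$

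*Theorem 4:* Let Assumption 1 hold, and suppose that some event-triggered strategy has cost at most $\varepsilon\le1/2$. At the same price $\lambda$:

(i) $J^{\rm SPL}\le C\,\omega_{n,\alpha}(\varepsilon)$.

(ii) Some clock-triggered strategy has cost at most $C\sqrt\varepsilon$. □

The theorem can also be read without prices. Suppose an event-triggered design loses at most $\delta\le1/4$ and uses at most $N$ expected discounted transmissions, from every state. Run SPL with $\lambda=\delta/N$. Its loss and transmission count then exceed $\delta$ and $N$ by a factor of at most $C\omega_{n,\alpha}(\delta)/\delta$.

*Theorem 5:* Fix $n$ and $\beta$, and let $f=0$, $\sigma=I$, $U=\{1,2\}$.

(i) For each real $k\ge0$, there is a smooth reward with bounded derivatives up to order $\lfloor k\rfloor$, satisfying Assumption 1 with $K=1$ and $\alpha=\min\{k,1\}$, such that:

- one event-triggered strategy has zero loss and cost at most $C\lambda$, for every $\lambda$;
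- every self-triggered strategy has cost at least $c_k\,\omega_{n,k}(\lambda)$ for all small $\lambda$, where $c_k>0$.

(ii) For each small $\varepsilon$, there are a Borel reward in $[0,1]$ and a price such that some event-triggered strategy has cost at most $\varepsilon$, while every clock-triggered strategy has cost at least $c\sqrt\varepsilon$. □

Taking $k=\alpha$ shows that Theorem 4(i) is sharp for every $n$ and every $\alpha\in[0,1]$. Theorem 4(ii) is sharp for $\alpha=0$. Bounds on finitely many derivatives of the reward remove neither the logarithms nor the polynomial gap. For $\alpha=0$, the exponent $n/(2n-2)$ tends to $1/2$, so in high dimensions the worst-case order of self-triggering approaches that of a clock.

### D. Analysis

Define the undiscounted cost of the time window $(s,s+h]$ as
$$Y(s,h)=\int_s^{s+h}g_{u_t}(X_t)\,dt+\lambda\,\#\{i:s<t_i\le s+h\}.$$
By (1), every strategy satisfies, from every state,
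$$\lambda+\mathbb E^\pi_xY(0,2)\le e^{2\beta}J^\pi.\tag{4}$$
The first lemma shows that the two classes differ in the order of an expectation and a minimum.

*Lemma 6:* Let $s$ be a finite stopping time and let $h$ be $\mathcal F_s$-measurable. Every strategy satisfies
$$\mathbb E[\min\{\lambda,Y(s,h)\}\mid\mathcal F_s]\ge q_E(X_s,h).$$
Every self-triggered strategy satisfies
$$\mathbb E[Y(s,h)\mid\mathcal F_s]\ge\min\{\lambda,q_S(X_s,h)\}.\qquad\square$$

*Proof:* Condition on $\mathcal F_s$ and shift time so that $s=0$. Let $\boldsymbol u$ be the remainder of the current sequence, and let $\theta$ be the next transmission time.

The variable $\min\{\lambda,Y\}$ equals $\lambda$ if $\theta\le h$, and $\min\{\lambda,A_h\}$ otherwise. It is determined by the path up to $\min\{\theta,h\}$, so its expectation is unchanged if $\boldsymbol u$ is applied forever. It is always at least $\min\{\lambda,A_h\}$, which proves the first claim.

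For a self-triggered strategy, $\theta$ is known at time $s$. Either $\theta\le h$ and $\lambda$ is paid, or the whole window is spent in open loop. ∎

*Proof of Theorem 3:* Along any path, define $s_0=0$, $s_{i+1}=s_i+\tau(X_{s_i})$, and $N=\min\{i:s_i\ge1\}$. The first $N$ windows $(s_i,s_{i+1}]$ lie in $[0,2]$, and only the last can have length one. By Lemma 6, each shorter window costs $\pi$ at least $\lambda$ in conditional expectation. Hence (4) gives $\lambda\mathbb E^\pi_xN\le e^{2\beta}J^\pi$.

Let $\nu=\lceil2e^{2\beta}J^\pi/\lambda\rceil$. The event $\{N\le\nu\}=\{s_\nu\ge1\}$ belongs to $\mathcal F_1$ and has probability at least $1/2$ under $\pi$. By Theorem 2(iii), it has probability at least $e^{-4K^3}/4$ under SPL. Thus, for every $x$,
$$\mathbb E^{\rm SPL}_xe^{-\beta s_\nu}\le1-c',\qquad c'=(1-e^{-\beta})e^{-4K^3}/4.$$
Under SPL, the $s_i$ are the transmission times. The strong Markov property gives $\mathbb E_x^{\rm SPL}\sum_ie^{-\beta s_i}\le\nu/c'$. Each transmission, together with the expected loss until the next one, costs at most $3\lambda$. Therefore $J^{\rm SPL}\le3\lambda\nu/c'\le CJ^\pi$. ∎

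To prove Theorem 4, we must show that $q_E$ cannot be too small when $q_S\ge\lambda$. This means ruling out losses that are concentrated on very rare paths.

*Lemma 7:* Let $0\le\tilde g_u\le g_u$ for all $u$, and put $\tilde A=\int_0^H\tilde g_{\boldsymbol u(t)}(X_t)\,dt$. Suppose every sequence satisfies $\mathbb E^{\boldsymbol u}_x\tilde A\ge a>0$ and $\sup_y\mathbb E^{\boldsymbol u}_y\tilde A\le b$. Then $q_E(x,H)\ge\lambda a/(\lambda+2b)$. □

*Proof:* The tail of a sequence is a sequence, so the Markov property gives $\mathbb E\tilde A^2\le2b\,\mathbb E\tilde A$, as in [14]. By Cauchy–Schwarz,
$$\mathbb E\min\{\lambda,A_H\}\ge\mathbb E\frac{\lambda\tilde A}{\lambda+\tilde A}\ge\frac{\lambda(\mathbb E\tilde A)^2}{\mathbb E[\tilde A(\lambda+\tilde A)]}\ge\frac{\lambda a}{\lambda+2b}.\qquad∎$$

*Lemma 8:* Let $n\le2$, let $\varepsilon$ be small enough, and put $\ell=\log(1/\varepsilon)$. Suppose $h\le\lambda/\varepsilon$ and $H=16\Lambda^2\ell h\le1$. If $q_S(x,h)\ge\lambda$, then
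$$q_E(x',H)\ge c\lambda\ell^{1-n}\quad\text{whenever }|x'-x|\le\sqrt H.\qquad\square$$

*Proof:* Let $B$ be the ball of radius $\sqrt H$ around $x$. Put $m_u=\int_Bg_u$ and
$$\Phi(m)=\int_0^H\min\{G,\Lambda mt^{-n/2}\}\,dt.$$
By (2), $\mathbb P(X_t\notin B)\le Ce^{-H/(2\Lambda h)}\le C\varepsilon^8$ for $t\le h$. The expected loss outside $B$ up to time $h$ is therefore at most $\lambda/2$. Holding action $u$ loses at most $\Phi(m_u)$ inside $B$. Hence $\Phi(m_u)\ge\lambda/2$ for every $u$.

Set $\mu=c_0\lambda\ell^{1-n}H^{n/2-1}$, with $0<c_0<1$. If $n=1$, then $\Phi(\mu)\le2\Lambda c_0\lambda$. If $n=2$, then $H/\mu\le C\ell^2/(c_0\varepsilon)$, so
$$\Phi(\mu)\le\Lambda\mu\Big(1+\log^+\frac{GH}{\Lambda\mu}\Big)\le Cc_0\Big(1+\log\frac1{c_0}\Big)\lambda.$$
Fix $c_0$ so that $\Phi(\mu)<\lambda/2$. Then $m_u\ge\mu$ for every $u$.

Apply Lemma 7 at $x'$ with $\tilde g_u=(\mu/m_u)g_u\mathbf 1_B$. We may take $b=\Phi(\mu)<\lambda/2$. The lower bound in (2), on $[H/2,H]$, allows $a=c\mu H^{1-n/2}$, which is of order $\lambda\ell^{1-n}$. ∎

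*Lemma 9:* Let $n\ge3$ and $H=16\Lambda^2h\le1$, and put
$$t_\lambda=\lambda^{2/(2+\alpha)},\qquad\eta=\frac{(n-2)(2+\alpha)}{2(n+\alpha)}.$$
If $q_S(x,h)\ge\lambda$, then $q_E(x,H)\ge c\lambda(t_\lambda/h)^\eta$. □

*Proof:* *Step 1: a scale at which every action loses.* Let $w_t(y)=e^{-|y-x|^2/(\Lambda t)}$ and $m_u(t)=\int g_uw_t$. An action with $g_u(x)=0$, held for time $t\le1$, has predicted loss at most $Ct^{1+\alpha/2}$. This is at most $\lambda/2$ if $t\le c_1t_\lambda$, for a suitable $c_1$.

Put $h_i=2^{-i}h$, and let $i_0$ be the first index with $h_{i_0}\le c_1t_\lambda$. Hold the above action until $h_{i_0}$. On each $[h_i/2,h_i)$ with $i<i_0$, apply an action that minimizes $m_u(h_i)$. This sequence has predicted loss at least $\lambda$, so (2) gives
$$\lambda/2\le C\sum_{i<i_0}h_i^{1-n/2}\min_um_u(h_i).$$
Since $\sum_i2^{-i\eta}<\infty$, some $t=h_i>c_1t_\lambda$ satisfies
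$$m_u(t)\ge\mu:=c\lambda(t/h)^\eta t^{n/2-1}\quad\text{for all }u.$$
Fix this $t$, and write $w=w_t$ and $m_u=m_u(t)$.

*Step 2: a pointwise bound.* Let $\psi(m)=m^{\alpha/(n+\alpha)}+mt^{-n/2}$. We claim that
$$g_uw^{1/2}\le C\psi(m_u).\tag{5}$$
This is clear for $\alpha=0$. Otherwise, fix $y$ and put $r=(m_u/w(y))^{1/(n+\alpha)}$. Since $\alpha/(n+\alpha)\le1/4$, we have $r^\alpha\le\psi(m_u)w(y)^{-1/4}$.

Suppose $r\le\sqrt t$. Move from $y$ towards $x$ by $\min\{r,|y-x|\}$, and take the ball of radius $r$ centered there. On this ball, $w\ge w(y)/e$ and $g_u\ge g_u(y)-G(2r)^\alpha$. Integrating and using $m_u=w(y)r^{n+\alpha}$ gives $g_u(y)\le Cr^\alpha$.

Suppose $r>\sqrt t$. Averaging over the ball of radius $\sqrt t$ around $x$ gives
$$g_u(y)\le Cm_ut^{-n/2}+G(|y-x|+\sqrt t)^\alpha\le Cm_ut^{-n/2}+Cr^\alpha w(y)^{-1/4}.$$
Both cases imply (5).

*Step 3: the two moments.* Take $\tilde g_u=(\mu/m_u)g_uw^{7/8}$ and put $\bar\psi=\psi(\mu)$. The ratio $\psi(m)/m$ is nonincreasing, so (5) yields
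$$\tilde g_u\le C\bar\psi,\qquad\int\tilde g_u^{4/3}=\int\frac{\mu}{m_u}g_uw\,\Big(\frac{\mu}{m_u}g_uw^{1/2}\Big)^{1/3}\le C\mu\bar\psi^{1/3}.$$
By Jensen's inequality and (2), from any initial state,
$$\mathbb E\,\tilde g_u(X_s)\le C\bar\psi\min\{1,(\mu s^{-n/2}/\bar\psi)^{3/4}\},\qquad s\le1.$$
As $3n/8>1$, integration in $s$ allows
$$b=C\bar\psi^{1-2/n}\mu^{2/n}\le C\big(\mu^{(2+\alpha)/(n+\alpha)}+\mu t^{1-n/2}\big).$$
Now $(\lambda t^{n/2-1})^{(2+\alpha)/(n+\alpha)}=\lambda(t/t_\lambda)^\eta$ and $t>c_1t_\lambda$. Hence $\lambda+2b\le C\lambda(t/t_\lambda)^\eta$.

For $s\in[8\Lambda^2t,16\Lambda^2t]$, the density of $X_s$ started from $x$ is at least $ct^{-n/2}w^{1/8}$. This allows $a=c\mu t^{1-n/2}$, which is of order $\lambda(t/h)^\eta$. Lemma 7 completes the proof. ∎

*Proof of Theorem 4:* Let $J^\pi\le\varepsilon$, so that $\lambda\le\varepsilon$. We may assume that $\varepsilon$ is small, because any strategy with period one has cost at most $C$. Write $\ell=\log(1/\varepsilon)$ and $\omega=\omega_{n,\alpha}(\varepsilon)$.

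The strategies constructed below restart at multiples of $T$. It is therefore enough to bound their undiscounted cost on $[0,T)$, uniformly in the initial state.

(i) By Theorem 3, it suffices to construct one self-triggered strategy $\pi'$ of cost at most $C\omega$. Let $h_*$ be the largest power of two not exceeding $\lambda/(64\Lambda^2\omega)$. Below, $h$ ranges over powers of two up to $h_*$. Then $h\le\min\{T,\lambda/\varepsilon\}$, and the corresponding $H$ in Lemma 8 or 9 is at most $1/4$. Put
$$S_h=\{x:q_S(x,h)\ge\lambda\}.$$
This set is empty for $h<\lambda/G$, so only $O(\ell)$ scales matter.

At a transmission time $t$, strategy $\pi'$ chooses the largest $h$ such that $t/h$ is an integer and $X_t\notin S_h$. It sends a sequence with predicted loss below $\lambda$ and waits for time $h$. The resulting intervals are dyadic and tile $[0,T)$.

Consider such an interval of length $h<h_*$, with dyadic parent $[t',t'+2h)$. Since dyadic intervals are nested or disjoint, $t'$ is a transmission time at which the length $2h$ was rejected. Thus $X_{t'}\in S_{2h}$. Each parent has two children, and each interval costs at most $2\lambda$ in expectation. The cost on $[0,T)$ is therefore at most
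$$\frac{2\lambda T}{h_*}+4\lambda\sum_hN_h,\qquad N_h=\sum_{0\le i<T/h}\mathbb P^{\pi'}_x(X_{ih}\in S_h).\tag{6}$$
The first term is at most $C\omega$.

By (3), $N_h\le C\sum_i\mathbb P^\pi_x(X_{\Lambda^2ih}\in S_h)$. The windows of length $H$ that start at the times $\Lambda^2ih$ lie in $[0,2]$, and each instant belongs to at most $CH/h$ of them. Lemma 6 and (4) give, for nonempty $S_h$,
$$N_h\inf_{y\in S_h}q_E(y,H)\le C\varepsilon H/h.\tag{7}$$

*Case $n\ge3$.* Lemma 9 and (7) give $\lambda N_h\le C\varepsilon(h/t_\lambda)^\eta$. Summing this geometric series and using $\lambda\le\varepsilon$,
$$\lambda\sum_hN_h\le C\varepsilon\big(\varepsilon^{\alpha/(2+\alpha)}/\omega\big)^\eta=C\omega.$$
The equality holds because
$$1+\eta=\frac{n(4+\alpha)-4}{2(n+\alpha)},\qquad1+\frac{\alpha\eta}{2+\alpha}=\frac{n(2+\alpha)}{2(n+\alpha)}.$$

*Case $n=2$.* Lemma 8 and (7) give $\lambda N_h\le C\varepsilon\ell^2$. The sum over $O(\ell)$ scales is at most $C\varepsilon\ell^3$.

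*Case $n=1$.* Summing (7) would lose a logarithm, so we treat all scales together. By (2),
$$N_h\le1+\frac Ch\int_{S_h}e^{-|y-x|^2/\Lambda}\,dy.$$
Writing $S_h^z=S_h\cap[z-1,z+1]$, we obtain
$$\sum_hN_h\le C\ell+C\sup_z\sum_h|S_h^z|/h.\tag{8}$$

Fix $z$, put $R_h=\sqrt{16\Lambda^2\ell h}$, and let $M$ be a large constant. Going through the scales in increasing order, greedily select a maximal disjoint family of intervals $[y-MR_h,y+MR_h]$ with $y\in S_h^z$. Denote them by $I_j$, with centers $y_j$ and scales $h_j$, and write $R_j=R_{h_j}$. Every point of $S_h^z$ is within $2MR_h$ of some $y_j$ with $h_j\le h$. Hence
$$\sum_h\frac{|S^z_h|}{h}\le\sum_j\sum_{h\ge h_j}\frac{4MR_h}{h}\le CM\ell\sum_j\frac1{R_j}.\tag{9}$$

Now run $\pi$ from $z$. Charge to $I_j$ the losses and transmissions that occur while the state is in $I_j$. Consider a window of length $R_j^2$ that starts within distance $R_j$ of $y_j$. By Lemmas 6 and 8, the conditional expectation of $\min\{\lambda,Y\}$ on this window is at least $c\lambda$. By Doob's inequality, the state leaves $I_j$ during the window with probability at most $C/(M-1)^2$. Fix $M$ so that this probability is at most $c/2$. The window then contributes at least $c\lambda/2$ to the expected charge of $I_j$.

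At least $1/(4R_j^2)$ multiples of $R_j^2$ lie in $[1/2,1]$. At each of them, (2) places the state within $R_j$ of $y_j$ with probability at least $cR_j$. The expected charge of $I_j$ on $(0,2]$ is thus at least $c\lambda/R_j$. The $I_j$ are disjoint, so (4) gives $\lambda\sum_j1/R_j\le C\varepsilon$. With (8) and (9), this yields $\lambda\sum_hN_h\le C\varepsilon\ell$.

In all three cases, (6) is at most $C\omega$.

(ii) Take as period a power of two $h\in(\lambda/(2\sqrt\varepsilon),\lambda/\sqrt\varepsilon]$. Then $\lambda\le h\le T$. Since $A_h\le Gh$, we have $q_S(x,h)\le(Gh/\lambda)q_E(x,h)$. At each transmission, send a sequence with predicted loss below $q_S+\lambda$. By (3), Lemma 6, and (4), the cost on $[0,T)$ is at most
$$\frac{2\lambda T}{h}+C\frac h\lambda\sum_{0\le i<T/h}\mathbb E^\pi_xq_E(X_{\Lambda^2ih},h)\le\frac{2\lambda T}h+C\frac h\lambda\varepsilon\le C\sqrt\varepsilon.\qquad∎$$

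## IV. Worst-case examples

The four examples in this section prove Theorem 5. The state is a standard Brownian motion, and $\rho(x,u)=1-g_u(x)$, where $g_1,g_2\in[0,1]$ have disjoint closed supports. Thus $V^*=1/\beta$, and the $g_u$ are indeed the gaps. Constants may now also depend on $k$.

The event-triggered strategy starts with an action whose gap support does not contain the initial state. It switches action whenever the state reaches the support of the current gap. Its loss is zero, so only its transmissions need to be counted.

Fix a smooth, nonzero, 1-Lipschitz function $\phi:\mathbb R^n\to[0,1]$ supported in the unit ball.

*Example 1: Dimension one.* Let $g_1(x)=\phi(x-2)$ and $g_2(x)=\phi(x+2)$. The state travels a distance of at least two between switches, so their expected discounted number is bounded.

For $|x|\le1$ and $h\le1$, the Gaussian density on $[h/2,h]$ gives $q_S(x,h)\ge c\sqrt h\,e^{-16/h}$. This exceeds $\lambda$ when $h=32/\log(1/\lambda)$ and $\lambda$ is small. Starting from zero, $\mathbb P(|X_{ih}|\le1)\ge c$ for $ih\le1$. By Lemma 6 and (4), every self-triggered strategy costs at least $c\lambda/h$, which is of order $\lambda\log(1/\lambda)$. □

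For $n\ge2$ we use a common construction. Take the unit cubes $\mathcal Q_j=3je_1+[0,1]^n$ for $j\ge j_0$, with $j_0$ large. Split $\mathcal Q_j$ into cells of side $D=2^{-j}$, and let $Z_j$ be the set of their centers. Choose the following parameters, with $L=4^j$:

| | $R$ | $r$ | $\kappa$ |
|---|---|---|---|
| $n=2$ | $e^{-L}$ | $e^{-2L}$ | $r^2L$ |
| $n\ge3$ | $D/4$ | $D^{n/(n-2)}$ | $r^2$ |

In both cases $4r\le R\le D/4$ and $\kappa=(r/D)^n$. For every $j$ and $z\in Z_j$, add $r^k\phi((x-z-Re_1)/r)$ to $g_1$ and $r^k\phi((x-z+Re_1)/r)$ to $g_2$. These bumps are supported in disjoint balls of radius $r$, with centers at least $2R$ apart. The reward has the regularity stated in Theorem 5(i) and does not depend on $\lambda$.

To count the switches in $\mathcal Q_j$, we compare them with the time spent in its balls. After a switch in the ball centered at $y$, no switch occurs before $|X-y|$ reaches $R$. At a time $t\in[r^2,rR]$ after the switch, the state is in the same ball with probability at least $c(r^2/t)^{n/2}$. The probability of having reached distance $R$ is at most $Ce^{-cR/r}$, which is less than half as large if $j_0$ is large. Each switch is therefore followed, before the next one, by an expected time in the ball of at least
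$$c\int_{r^2}^{rR}(r^2/t)^{n/2}\,dt\ge c\kappa,$$
discounted from the moment of the switch.

On the other hand, the discounted Green function at displacement $z$ is at most $C|z|^{2-n}$ for $n\ge3$, and at most $C(1+\log^+(1/|z|))$ for $n=2$. The boundedly many balls within distance $nD$ of the initial state contribute at most $C\kappa$ to the expected discounted occupation time. On every other ball, the Green function bound is at most $C$ times its average over the cell. Together, those balls contribute at most $C(r/D)^n=C\kappa$.

The expected discounted number of switches in $\mathcal Q_j$ is thus at most $C$, from any initial state $x$. By the strong Markov property at the hitting time of $\mathcal Q_j$, it is at most $Ce^{-c\operatorname{dist}(x,\mathcal Q_j)}$. Summing over $j$ shows that the event-triggered cost is at most $C\lambda$. It remains to bound the self-triggered cost from below.

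*Example 2: Dimension three and higher.* From $x\in\mathcal Q_j$, both actions have a bump within distance $CD$. Hence
$$q_S(x,D^2)\ge cr^{n+k}D^{2-n}=cr^{k+4-4/n}.$$
Choose the largest $j$ for which the right side is at least $\lambda$. Then $r^{k+4-4/n}$ is of order $\lambda$.

Start at the center of $\mathcal Q_j$. At each time $iD^2\le1$, the state is in $\mathcal Q_j$ with probability at least $c$. By Lemma 6 and (4), every self-triggered strategy costs at least $c\lambda/D^2$. This is of order $r^{k+2}$, and hence of order $\omega_{n,k}(\lambda)$. □

*Example 3: Dimension two.* Let $d(x)$ be the distance from $x$ to $Z_j$, clipped to $[R,1]$, and put $\theta(x)=d(x)^2/(16L)$. If $d(x)<1$, both actions have a bump within distance $3d(x)$. The Gaussian density on $[\theta(x)/2,\theta(x)]$ then gives
$$q_S(x,\theta(x))\ge cr^{k+2}e^{-144L}=ce^{-(148+2k)L}.$$
Choose the largest $j$ for which the right side is at least $\lambda$. Then $L$ is of order $\log(1/\lambda)$.

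Start at the center of $\mathcal Q_j$, and define $s_0=0$, $s_{i+1}=s_i+\theta(X_{s_i})$, and $N=\min\{i:s_i\ge1\}$. For $t\le\theta(x)$,
$$\mathbb P_x(|X_t-x|>d(x)/2)=e^{-d(x)^2/(8t)}\le R^2.$$
Since $d$ is 1-Lipschitz with values in $[R,1]$, it follows that $\mathbb E_x[\theta(x)/\theta(X_t)]\le5$. Summing over the windows,
$$5\,\mathbb EN\ge\mathbb E\int_0^1\frac{dt}{\theta(X_t)}\ge cL\int_{\mathcal Q_j}\frac{dy}{d(y)^2}\ge\frac{cL}{D^2}\log\frac D{2R}\ge cL^3.$$
At most $16L+1$ of these windows start with $d=1$. By Lemma 6, each of the others costs a self-triggered strategy at least $\lambda$ in conditional expectation. By (4), its cost is at least $c\lambda\log^3(1/\lambda)$. □

*Example 4: Periodic transmissions.* In any dimension, let $g_1$ and $g_2$ be the indicators of the slabs $x_1\in[D,2D]$ and $x_1\in[-2D,-D]$, with $D$ small. Set $\lambda=D^3$. The first coordinate travels at least $2D$ between switches, so their expected discounted number is at most $C/D$. The event-triggered cost is at most $CD^2$.

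A clock with period $h\le D^2$ pays at least $\lambda/(\beta h)\ge D/\beta$ for transmissions. Suppose instead that $h>D^2$, and start from zero. For a set of times $t\in[1/2,1]$ of measure at least $1/5$, there is no transmission in $(t-D^2/2,t]$. The action $u_t$ is then already determined at time $t-D^2/2$.

At that earlier time, the first coordinate is in $[-D,D]$ with probability at least $cD$. From there, each slab is occupied at time $t$ with probability at least $c$. The loss is therefore at least $cD$. Taking $D$ to be a small multiple of $\sqrt\varepsilon$ proves Theorem 5(ii). □

In this last example, Theorem 4 applied to the first coordinate gives a self-triggered cost of $O(\varepsilon\log(1/\varepsilon))$. Self-triggering can therefore improve almost quadratically on the best clock in any dimension, although its worst-case guarantee deteriorates as $n$ grows.

## V. Conclusions

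We have determined the worst-case price of self-triggering, up to constant factors, for nonlinear plants that satisfy Assumption 1. One rule, which chooses the duration of each sequence from its predicted loss, is within a constant factor of every self-triggered strategy. Relative to event triggering, it loses only logarithmic factors in dimensions one and two. In higher dimensions a polynomial loss can be unavoidable, because the state visits small costly regions rarely and with little warning.

Degenerate noise is the main case left open, since the density bounds (2) then fail. For $n\ge3$ and data smoother than Lipschitz, Theorem 5 gives a lower bound that we have not matched. It would also be useful to replace the exact predicted loss by the certificate of a planner with a finite computation budget.
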